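# Asymptotically exact VC dimension of recurrent threshold networks on long inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koiran and Sontag bounded the Vapnik–Chervonenkis dimension of a recurrent threshold network by counting its transition functions. We prove that, on long inputs, this count loses almost nothing. Let $k$ be the input length, and take logarithms to base 2. For the fully connected network of $n$ threshold units with arbitrary real weights, we obtain the following as $n\to\infty$:

- For Boolean inputs and $k\ge n^22^n$, the VC dimension is $n^3-n^2\log n+O(n^2)$.
- For real inputs and $k\ge 2^n$, it is $(1+o(1))\,n^2(n+\log k)$.
- For either kind of input and $8n^2\le k\le 2^{o(n)}$, it lies between $(\frac12-o(1))n^3$ and $(1+o(1))n^3$.

We give corresponding results for networks with $w$ weights when $w/n\to\infty$. We also show that if only nets with at most $N$ accessible states are admitted, the largest VC dimension attainable with $w$ weights is $\Theta(w\sqrt N)$, provided that $w\le N\le (w/\log w)^2$ and $N\le k\le 2^{\sqrt N}$.

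## 1. Introduction

This paper concerns the number of examples needed to learn a classification of sequences, when the hypotheses are recurrent networks of threshold units. In the PAC model this number is governed by the VC dimension [4].

For feedforward threshold nets with $w$ weights the VC dimension is $O(w\log w)$ [3]. For recurrent nets with $n$ units and inputs of length $k$, Koiran and Sontag [7] proved an upper bound of $O(wn+w\log kw)$, and of $O(wn+w\log w)$ for Boolean inputs. Their lower bound was $\Omega(w\log(k/w))$. The term $wn$ comes from counting transition functions on all $2^n$ states. They left open whether it is needed, and suggested that it might be reduced for nets with few accessible states.

The closest later work is that of Doron-Arad, Mehalel and Mossel [5]. They show that a threshold gate fed with its own last $d$ outputs has VC dimension at least $d^2/3024^2$ after $d^2$ or more steps. Their digit-by-digit comparison scheme adapts to the model of [7], where it gives order $wn$ for $w=\Theta(n)$. So the term $wn$ cannot simply be dropped. On the counting side, there are $2^{(1+o(1))d^2}$ threshold functions of $d$ variables [9, 6], and hence $2^{(1+o(1))n^3}$ transition functions of a fully connected net [2]. Such counts bound the VC dimension only from above, and often poorly: a single gate has VC dimension $d+1$.

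We show that for recurrent nets on long inputs the count is asymptotically exact. Both $wn$ and $w\log k$ occur with constant one, and they add. For Boolean inputs we also obtain the second-order term. We then find, in the range stated in the abstract, how much a bound of $N$ accessible states helps. The factor $n$ becomes $\sqrt N$, and not $\log N$ as one might expect.

A small example shows the main mechanism. The step functions $f_\theta(z)=[z\le\theta]$ on the positive integers have VC dimension one. But the sum modulo 2 of $f_\theta(z)$ over the multiples $z$ of $2^b$ is the $b$th binary digit of $\theta$. A device that evaluates a function at many points and adds the answers modulo 2 can therefore shatter far more than the function itself. A recurrent net can be such a device. To keep the constant one, nearly every unit must serve both as a gate holding an arbitrary threshold function and as a memory cell holding part of the evaluation point. We arrange this with a bounded number of control units, using an idea similar to the scan paths of circuit testing.

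## 2. Precise definitions

A *recurrent threshold net* with $n$ units and one input is a system

$$x(t+1)=H\big(Ax(t)+Bu(t)+c\big),\qquad x(0)=x^0,$$

with $A\in\mathbb R^{n\times n}$ and $B,c,x^0\in\mathbb R^n$. The function $H$ acts on each coordinate, with $H(s)=1$ for $s>0$ and $H(s)=0$ otherwise. We write $x^+$ for the next state. The label of $u(0),\dots,u(k-1)$ is the state at time $k$ of a designated output unit.

This is the threshold model of [7]. There the biases $c$ are simulated by one constant unit, which affects none of our estimates. Conjunctions and disjunctions of literals are threshold functions, and we write them in logical notation.

### 2.1. Architectures

An *architecture* $\mathcal A$ specifies which entries of $A,B,c,x^0$ may be nonzero. These entries are its *weights*, and they range over all real numbers. The *fan-in* $d_i$ of unit $i$ is the number of weights in row $i$ of $A$. The fully connected architecture $\mathcal K_n$ has $n^2+3n$ weights.

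### 2.2. VC dimension

Let $\mathrm{VC}(\mathcal A,k)$ be the largest size of a subset of $\mathbb R^k$ on which nets with architecture $\mathcal A$ realize every labeling. Define $\mathrm{VC}_b(\mathcal A,k)$ likewise for subsets of $\{0,1\}^k$. Let $V(n,w,k)$ and $V_b(n,w,k)$ be their maxima over architectures with $n$ units and at most $w$ weights. For $w=n^2+3n$ the maxima are attained by $\mathcal K_n$.

A state of a net is *accessible* if it equals $x(t)$ for some $t\ge1$ and some real input sequence. Given an architecture, consider only those of its nets that have at most $N$ accessible states. Let $V_{\rm acc}(w,N,k)$ be the largest VC dimension of such a class on $\mathbb R^k$, over architectures with at most $w$ weights.

### 2.3. Statements of main results

All implied constants are absolute. In Theorems 1–3 we assume $n\ge2$ and $n\le w\le n^2+3n$.

**Theorem 1.** *For $k\ge n^22^n$,*
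$$V_b(n,w,k)=w(n-\log n)+O(n^2).$$
*In particular, $\mathrm{VC}_b(\mathcal K_n,k)=n^3-n^2\log n+O(n^2)$ for these $k$.*

**Theorem 2.** *For $k\ge2^n$,*
$$V(n,w,k)=\Big(1+O\Big(\frac nw+\frac{\log n}{n}\Big)\Big)\,w\,(n+\log k).$$
*The upper bound holds for every $k\ge1$.*

For inputs of polynomial length we lose a factor of two.

**Theorem 3.** *For $k\ge8n^2$,*
$$V_b(n,w,k)\ge\Big(\frac12-O\Big(\frac nw+\frac1{\sqrt n}\Big)\Big)\,wn .$$

The next result shows that the phenomenon does not depend on a special wiring. Put $\varphi(d)=d^2-d\log d$, with $\varphi(0)=0$.

**Theorem 4.** *Let $\mathcal A$ be any architecture with $n$ units, $w$ weights and fan-ins $d_1,\dots,d_n\le d$. By adding $O(n)$ weights and 19 units, one of which becomes the output, one obtains an architecture $\mathcal A'$ with*
$$\mathrm{VC}_b(\mathcal A',k)=\sum_{i=1}^n\varphi(d_i)+O(w+n)\qquad\text{for all }k\ge(n+19)^22^d .$$

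The last result concerns accessible states.

**Theorem 5.** *If $w$ is sufficiently large, $w\le N\le(w/\log w)^2$ and $N\le k\le2^{\sqrt N}$, then*
$$V_{\rm acc}(w,N,k)=\Theta(w\sqrt N).$$

We use two known facts. First, if $2^{\tau(d)}$ is the number of threshold functions on $\{0,1\}^d$, then by Kahn, Komlós and Szemerédi [6, Section 4],

$$\tau(d)=\varphi(d)+O(d+1).\tag{1}$$

Second, by Sauer's lemma (see [4]), a threshold unit with $p$ incoming weights, bias included, induces at most $(|D|+1)^p$ functions on a finite set $D$.

Theorems 1–4 are proved in Section 3, and Theorem 5 in Section 4.

## 3. Unrestricted networks

### 3.1. Lower bounds

All lower bounds in this section use one net, which executes a program supplied by its input.

Fix integers $m\ge1$ and $r\ge0$, and a set $G\subseteq\{1,\dots,m\}$ of *storage units*. For each $g\in G$ fix sets $S_g\subseteq\{1,\dots,r\}$ and $I_g\subseteq\{0,\dots,m\}\setminus\{g-1\}$. The labels will be stored in affine functions $\ell_g$ of the variables indexed by $I_g$. We always scale these functions so that $|\ell_g|<1/2$ on the cube.

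A program acts on *cells* $y_0,\dots,y_m$, an output bit $o$, a lock bit $\lambda$, and address bits $a_1,\dots,a_r$. All are initially zero. A storage unit $g$ is *selected* when $a_j=1$ for every $j\in S_g$. There are $q=6+r$ types of instruction:

| Type | Instruction | Effect |
|---|---|---|
| 1 | set$(i)$ | if $\lambda=0$, then $y_i:=1$ |
| 2 | clear$(i)$ | if $\lambda=0$, then $y_i:=0$ |
| 3 | read$(i)$ | $o:=o\oplus y_i$, then $y_i:=0$ |
| 4 | strobe$(v)$, with $-\frac12<v<\frac12$ | $y_{g-1}:=H(\ell_g(y)-v)$, simultaneously for all selected $g$ with $y_{g-1}=0$ |
| 5 | lock | $\lambda:=\lambda\vee o$, then $o:=0$ |
| 6 | unlock | $\lambda:=0$ |
| $6+j$ | select$(j)$ | $a_j:=1$ |

**Lemma 1.** *There is an architecture with $n=m+19+3r$ units, and a net with this architecture for each choice of the $\ell_g$, with the following property. A program of $P$ instructions can be encoded, independently of the $\ell_g$, by an input of any length $k\ge nP$ on which the net outputs the final value of $o$. The input is Boolean if every strobe has $v=0$.*

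**Proof.** All units start at zero. The input feeds a delay line $\delta_1,\dots,\delta_{q+2}$, with $\delta_1^+=H(u-\frac12)$ and $\delta_{i+1}^+=\delta_i$. For $1\le\nu\le q$, a detector recognizes runs of exactly $\nu$ ones:

$$e_\nu^+=\neg\delta_1\wedge\delta_2\wedge\dots\wedge\delta_{\nu+1}\wedge\neg\delta_{\nu+2}.$$

For $\nu=1,2$ we add the literal $\neg\lambda$ to this conjunction. The other control units are

$$\begin{aligned}
a_j^+&=a_j\vee e_{6+j}, & \lambda^+&=H(2\lambda+o+e_5-2e_6-\tfrac32),\\
p^+&=e_3\wedge x_m\wedge\neg o, & o^+&=H(o+p-\bar p-e_5-\tfrac12),\\
\bar p^{\,+}&=e_3\wedge x_m\wedge o, & x_0^+&=H(x_m+e_1-e_2-e_3-\tfrac12).
\end{aligned}$$

For $1\le g\le m$ let $x_g^+=x_{g-1}$ if $g\notin G$, and otherwise

$$x_g^+=H\Big((r+3)x_{g-1}-(1-e_4)-\sum_{j\in S_g}(1-a_j)+\ell_g(x)-u\Big).\tag{2}$$

The number of units is $(q+2)+q+r+5+m=n$.

Our inputs will lie in $(-\frac12,1]$, so that $-\frac32<\ell_g(x)-u<1$. Hence (2) copies $x_{g-1}$, except when $x_{g-1}=0$, $e_4=1$ and $g$ is selected. In that case it computes $H(\ell_g(x)-u)$.

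Thus the contents of the ring $x_0,\dots,x_m$ rotate while no detector fires. At time $t$ we identify cell $y_i$ with unit $x_{(i+t)\bmod(m+1)}$.

To issue an instruction of type $\nu$ at time $t$, put $u=1$ at times $t-\nu-2,\dots,t-3$. Then $e_\nu(t)=1$, unless $\nu\le2$ and $\lambda=1$. For strobe$(v)$ also put $u(t)=v$, which the delay line treats as zero. All other inputs are zero.

Issue set$(i)$, clear$(i)$ and read$(i)$ at times when cell $i$ occupies $x_m$. Issue strobes at times divisible by $m+1$, when $x=y$. The displayed equations then give the effects in the table by time $t+2$.

Each instruction is issued at the first suitable time that is at least $q+4$ steps after the preceding one, or after time zero. So the runs of ones are separated, and instructions do not interfere. Each takes at most $q+4+m\le n-9$ steps. Trailing zeros leave $o$ unchanged. □

Each of our programs concerns a single storage unit $g$, and uses two abbreviations:

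- For $z\in\{0,1\}^{I_g}$, load$(z)$ consists of $m+1$ instructions that write $z$ on $I_g$ and zero on all other cells. It has no effect if $\lambda=1$.
- test$(v)$ is strobe$(v)$ followed by read$(g-1)$. If $g$ is selected and $y_{g-1}=0$, it adds $H(\ell_g(y)-v)$ to $o$ modulo 2.

We need two versions of the net. In the *plain* version $r=0$. All storage units are then always selected, so a test may alter other cells.

In the *addressed* version $r=2\lceil\log n\rceil$, and the $S_g$ are distinct sets of size $r/2$. This is possible because $\binom r{r/2}\ge2^{r/2}\ge n$. A program for $g$ begins with select$(j)$ for all $j\in S_g$. Then only $g$ is selected, and a test with $y_{g-1}=0$ leaves $y$ unchanged.

For Theorems 1–3 we take $m=n-19-3r$ and $|I_g|=m$. We may assume that $n$ and $w/n$ exceed a large constant, since otherwise the lower bounds are vacuous. Each storage unit has at most $n+2$ weights, and the other units have $O(n)$ weights in total. With at most $w$ weights we can therefore have

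$$|G|\ge\frac wn-O(1)\ \ \text{(plain)},\qquad |G|\ge\Big(1-O\Big(\frac nw+\frac{\log n}n\Big)\Big)\frac wn\ \ \text{(addressed)}.\tag{3}$$

The next lemma converts cardinality into shattering. It is a form of the covering property of linear hash functions due to Alon, Dietzfelbinger, Miltersen, Petrank and Tardos [1]. We include the short proof.

**Lemma 2.** *Let $F$ be a set of at least four Boolean functions on a finite set $D$. Put $M=\lfloor\log|F|\rfloor$ and $s=M-\lceil\log M\rceil$. There are sets $T_1,\dots,T_s\subseteq D$ such that*
$$f\mapsto\Big(\bigoplus_{z\in T_i}f(z)\Big)_{1\le i\le s}$$
*maps $F$ onto $\{0,1\}^s$.*

**Proof.** We need a linear map $\mathbb F_2^D\to\mathbb F_2^s$ that is surjective on $F$. Under a uniformly random linear map to $\mathbb F_2^M$, the expected number of ordered pairs in $F$ with equal images is at most
$$|F|+|F|^22^{-M}\le2|F|^22^{-M}.$$
By the Cauchy–Schwarz inequality, some linear map takes at least $2^{M-1}$ values on $F$.

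Suppose that the set $E$ of missed values has density $\epsilon$ in the current target space. After passing to the quotient by a nonzero vector $v$, the density of missed values is that of $E\cap(E+v)$. The latter density has average $\epsilon^2$ over all $v$, and equals $\epsilon\ge\epsilon^2$ at $v=0$. So some nonzero $v$ gives density at most $\epsilon^2$.

After $\lceil\log M\rceil$ such quotients the dimension is $s$, and the missed density is at most $2^{-M}<2^{-s}$. No value is then missed. □

**Proof of Theorems 1 and 4** (*lower bounds*). Use the plain net. For each $g\in G$ with $I_g\ne\emptyset$, apply Lemma 2 to the threshold functions on $\{0,1\}^{I_g}$. By (1) this gives $\varphi(|I_g|)-O(|I_g|)$ sets $T_{g,i}$. The *parity program* $(g,i)$ is:

> for each $z\in T_{g,i}$: load$(z)$; test$(0)$.

It has at most $n2^{|I_g|}$ instructions, where $n$ is the number of units of the net. Each load repairs any cells altered by the preceding test. The output is therefore $\bigoplus_{z\in T_{g,i}}H(\ell_g(z))$. Since the $\ell_g$ can be chosen independently, the Boolean inputs encoding these programs are shattered.

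For Theorem 1 we have $|I_g|=n-19$. By (3), the number of inputs is at least
$$\big(w/n-O(1)\big)\big(n^2-n\log n-O(n)\big)\ge w(n-\log n)-O(n^2).$$

For Theorem 4, let $x_1,\dots,x_m$ be the units of $\mathcal A$, and make all of them storage units. Let $I_g$ index the units feeding $x_g$ in $\mathcal A$, with $g-1$ removed. Let $\mathcal A'$ contain the weights of $\mathcal A$ and those of Lemma 1. This adds 19 units and $O(m)$ weights. The bound follows because $d_g-1\le|I_g|\le d_g$. □

The parity programs see only the signs of $\ell_g$ on the cube. With real inputs we can store further, independent information in the orders of magnitude of its values.

**Lemma 3.** *For all $d,L\ge1$ there is $R>2$ with the following property. Let $f$ be a threshold function on $\{0,1\}^d$, let $t_0,\dots,t_d\in\{0,\dots,L-1\}$, and put $\eta_j=jL+t_j+1$. Then there are an affine function $\ell$ and a surjection $J:\{0,1\}^d\to\{0,\dots,d\}$ such that, for every $z$,*
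$$H(\ell(z))=f(z),\qquad R^{-2\eta_{J(z)}-1}<|\ell(z)|<R^{-2\eta_{J(z)}+1}.$$

**Proof.** Let $\Gamma$ be the polyhedral cone of affine functions $\mu$ with $(2f(z)-1)\mu(z)\ge0$ for all $z$. It has dimension $d+1$, because $f$ has a representation that vanishes nowhere on the cube. It contains no line, because an affine function vanishing on the whole cube is zero. Hence it has a chain of faces $\Gamma_0\subset\dots\subset\Gamma_d=\Gamma$ with $\dim\Gamma_j=j+1$.

Choose $\mu_j$ in the relative interior of $\Gamma_j$, and let $Z_j$ be its zero set in the cube. A face is determined by the constraints that are tight on it, so
$$\{0,1\}^d\supsetneq Z_0\supsetneq\dots\supsetneq Z_d=\emptyset.$$
Let $J(z)$ be the least $j$ with $z\notin Z_j$. This map is surjective.

Make these choices for each of the finitely many $f$. Take $R>2$ so large that every nonzero $|\mu_j(z)|$ exceeds $1/R$, and every sum $\sum_j|\mu_j(z)|$ is less than $R$. Put $\ell=\sum_jR^{-2\eta_j}\mu_j$. At a point $z$, all nonzero terms have the sign prescribed by $f$, and the first has index $J(z)$. Since the $\eta_j$ increase, both inequalities follow. □

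**Proof of Theorem 2** (*lower bound*). Use the addressed net, and let $L$ be the largest power of 2 not exceeding $k/(8n)$. For each storage unit $g$, let $\ell_g$ be given by Lemma 3, with $d=m$ and freely chosen $f,t_0,\dots,t_m$. Note that $|\ell_g|<1/R<1/2$. The parity programs read $\varphi(m)-O(m)$ bits that can be prescribed through $f$. We now show how to read every binary digit of every $t_j$.

For integers $1\le\alpha\le\beta$, let band$(\alpha,\beta)$ consist of four tests, with values $\pm R^{-2\alpha+1}$ and $\pm R^{-2\beta-1}$. An odd number of these values lie below $\ell_g(y)$ exactly when $\alpha\le\eta_{J(y)}\le\beta$. So band$(\alpha,\beta)$ adds the truth value of this condition to $o$.

The program for digit $b$ of $t_j$ selects $g$ and then runs two loops:

> for each $z\in\{0,1\}^{I_g}$: load$(z)$; band$(jL+1,\,jL+L)$; lock;
>
> for each $t\in\{0,\dots,L-1\}$ whose digit $b$ is 1: band$(jL+t+1,\,jL+t+1)$.

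In the first loop, $\lambda$ becomes 1 at the first $z$ with $J(z)=j$. Such a point exists, and it remains in the cells from then on. The loop ends with $o=0$. The second loop then changes $o$ to 1 exactly when digit $b$ of $t_j$ is 1.

Every program has at most $2n2^m+4L$ instructions. Since $2^m\le2^{n-19}n^{-6}$ and $k\ge2^n$, we have $n(2n2^m+4L)\le k$, so Lemma 1 applies. Each storage unit contributes at least
$$\varphi(m)-O(m)+(m+1)\log L=\Big(1-O\Big(\frac{\log n}n\Big)\Big)n(n+\log k)$$
inputs to a shattered set. Now apply (3). □

For short inputs we cannot search the cube. We use instead about $2^{m^2/2}$ threshold functions that can be decoded greedily. This is roughly the size of the classical recursively constructed families [8]; what we need in addition is the fast decoding. The comparison of one digit at a time is as in [5].

**Proof of Theorem 3.** Use the addressed net, fix $g$, and put $\rho=\lfloor\sqrt{m+1}\rfloor-1$. Then $\rho^2+2\rho\le m$. Give the names $y_{\alpha\beta}$, $\xi_\alpha$ and $\zeta_\beta$, for $1\le\alpha,\beta\le\rho$, to distinct cells in $I_g$. Order the positions $(\alpha,\beta)$ lexicographically, and call $\alpha$ the row.

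For each $(\alpha,\beta)$ let $\theta^{\alpha\beta}$ be an arbitrary Boolean vector indexed by the positions in rows before $\alpha$. These vectors hold the labels. Their total length is
$$\rho^3(\rho-1)/2=\big(\tfrac12-O(n^{-1/2})\big)n^2 .$$

Define integers $W_{\alpha\beta}$ recursively. With $Q_\alpha$ denoting the sum of those in rows before $\alpha$, put

$$W_{\alpha\beta}=2Q_\alpha+1+\sum_{\alpha'\le\alpha,\ \beta'<\beta}W_{\alpha'\beta'}-\langle\theta^{\alpha\beta},W\rangle .\tag{4}$$

By induction they are positive and $\langle\theta^{\alpha\beta},W\rangle\le Q_\alpha$. Each of them therefore exceeds the sum of all earlier ones. Let $\ell_g$ be a small positive multiple of

$$\frac12+\sum_\alpha(2Q_\alpha+1)\xi_\alpha+\sum_\beta\Big(\sum_{\alpha'\le\rho,\ \beta'<\beta}W_{\alpha'\beta'}\Big)\zeta_\beta-\sum_{\alpha,\beta}W_{\alpha\beta}\,y_{\alpha\beta}.\tag{5}$$

To read $\theta^{\alpha\beta}$, select $g$ and load the point whose ones are $\xi_\alpha$, $\zeta_\beta$, $y_{\alpha\beta}$, and all $y_{\alpha'\beta'}$ with $\alpha'>\alpha$ and $\beta'<\beta$. From now on we change only the vector $y'$ of cells in rows before $\alpha$. By (4), expression (5) equals
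$$\tfrac12+\langle\theta^{\alpha\beta}-y',W\rangle .$$

Treat the positions $i$ of $y'$ in decreasing order, executing for each

> set$(i)$; test$(0)$; lock; clear$(i)$; unlock.

Suppose that before this block $o=\lambda=0$, and that $y'$ agrees with $\theta^{\alpha\beta}$ after position $i$ and is zero elsewhere. As $W_i$ exceeds the sum of the earlier weights, the test returns $\theta^{\alpha\beta}_i$. The block then leaves $y'_i=\theta_i^{\alpha\beta}$ and $o=\lambda=0$, so the induction continues.

To output a given entry, end the program after the corresponding test. The program does not depend on the labels, and has at most $r+(m+1)+6\rho^2\le8n$ instructions. Lemma 1 and (3) complete the proof. □

### 3.2. Upper bounds

These are the counting arguments of [7, Theorems 2 and 8], with the constants retained.

**Proof of Theorems 1 and 4** (*upper bounds*). On Boolean inputs, a classifier is determined by the two possible values of $x(1)$ and by one threshold function of $d_i+1$ variables for each unit $i$. By (1),
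$$\mathrm{VC}_b(\mathcal A,k)\le2n+\sum_i\tau(d_i+1)=\sum_i\varphi(d_i)+O(w+n).$$
Theorem 1 follows from $\varphi(d_i)\le d_i(n-\log n)$. In Theorem 4 each old fan-in grows by at most two, and the new units have bounded fan-in. The sum thus changes by $O(w+n)$. □

**Proof of Theorem 2** (*upper bound*). Suppose that $s$ inputs are shattered. Let $U$ be the set of at most $ks$ values occurring in them. Each coordinate of $x(1)$ is a monotone function of $u(0)$, so it has at most $2s$ patterns on these inputs. By Sauer's lemma there are at most $(2^nks+1)^w$ transition functions on $\{0,1\}^n\times U$. Hence
$$2^s\le(2s)^n(2^{n+1}ks)^w.$$

Put $Y=n+\log k$. Since $n\le w$, we get $s/w\le Y+2\log(2s)$. Since $w\le4Y^2$, this implies $s/w\le Y+O(\log Y)$. Finally, $(\log Y)/Y=O((\log n)/n)$. □

## 4. Networks with few accessible states

If all the nets in a class stayed within one common set of $N$ states, the preceding proof would give the bound $O(w\log(Nkw))$. But the accessible set may depend on the weights, and can itself carry information.

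### 4.1. Upper bound

**Proof of Theorem 5** (*upper bound*). Take $s$ shattered inputs and define $U$ as before. Units without incoming weights are zero from time 1 on, so at most $w$ units matter. Call such a unit *light* if it has at most $\sqrt N$ incoming weights, and *heavy* otherwise. There are $h\le w/\sqrt N$ heavy units.

We specify the behavior of a net in three stages. First give the states $x(1)$ on the $s$ inputs, and the full transition table of each light unit for input values in $U$. There are at most
$$(2s)^w\big(2^{\sqrt N+1}ks\big)^w$$
possibilities.

Next give the set $X$ consisting of those first states and all states reachable from them with inputs in $U$. It has at most $N$ elements. For a fixed current state, each light unit is monotone in $u$. The light part of the next state therefore takes at most $w+1$ values, which are known from the tables. List the new elements of $X$ in breadth-first order. Each is specified by an earlier state, one of these light parts, and $h$ further bits. So there are at most
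$$\big(N(w+1)2^h+1\big)^N=2^{O(w\sqrt N)}$$
possibilities, where we used $\sqrt N\log w\le w$.

Finally, give the tables of the heavy units on $X\times U$. There are at most $(Nks+1)^w$ possibilities.

These data determine all $s$ labels. Hence $s=O(w\sqrt N+w\log(ks))$. Since $\log k\le\sqrt N$ and $w\le N$, it follows that $s=O(w\sqrt N)$. □

### 4.2. Lower bound

The net of Lemma 1 has too many accessible states. We use instead an autonomous generator, which runs many copies of a comparison scheme like that of [5] on one clock. We then add a readout that creates few new states, whatever the input.

**Proof of Theorem 5** (*lower bound*). Let $d\ge2$ and $h\ge1$. We shatter $hd^2$ inputs using $O(hd)$ weights and $O(d^2+h)$ accessible states. Denote the labels by $\theta_{gij}$, for $1\le g\le h$ and $0\le i,j<d$, and put $\Theta_{gi}=\sum_j2^{-j}\theta_{gij}$.

The clock of the generator is
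$$\sigma^+=1,\qquad\pi_0^+=\neg\sigma\vee\pi_{2d},\qquad\pi_l^+=\pi_{l-1}\quad(1\le l\le2d),$$
$$\rho_i^+=H(2\rho_i+\rho_{i-1}+\pi_{2d}-\tfrac32)\quad(1\le i<d),$$
where $\rho_0$ stands for the constant 1. Starting from the zero state, a single token appears in $\pi_0$ at time 1 and circulates in rounds of $2d+1$ steps. In round $i=0,\dots,d-1$, the units $\rho_1,\dots,\rho_i$ are on and the remaining $\rho$'s are off. Hence the affine function
$$\Theta_g(\rho)=\Theta_{g0}+\sum_{l=1}^{d-1}(\Theta_{gl}-\Theta_{g,l-1})\rho_l$$
equals $\Theta_{gi}$ in round $i$. The other units of the generator are
$$b_g^+=H\Big(\Theta_g(\rho)-\sum_{j=0}^{d-1}2^{-j}(y_{gj}+\pi_{2j})+2^{-d}\Big),$$
$$y_{gj}^+=H(2y_{gj}+b_g+\pi_{2j+1}-2\pi_{2d}-\tfrac32).$$

Each round starts with $y=0$. By induction on $j$, when the token is at $\pi_{2j}$ in round $i$, we have $y_{gj'}=\theta_{gij'}$ for $j'<j$ and $y_{gj'}=0$ for $j'\ge j$. Indeed, the comparison then gives $b_g=\theta_{gij}$ at the next step, and this bit is copied to $y_{gj}$ one step later. Thus
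$$b_g(t_{ij})=\theta_{gij},\qquad t_{ij}=i(2d+1)+2j+2 .$$
Rounds $d$ and $d+1$ begin in the same state. The orbit $\mathcal O$ of the zero state therefore has $O(d^2)$ elements.

The readout consists of the units
$$\kappa^+=H(u-\tfrac12),\qquad\bar\kappa^+=\kappa,\qquad\bar b_g^{\,+}=b_g\wedge\kappa\wedge\neg\bar\kappa,$$
$$v_g^+=H(u+\bar b_g-2g\bar\kappa-\tfrac12),\qquad o^+=H\Big(\sum_gv_g-u\Big).$$
We also connect $\bar\kappa$ to every generator unit with a large negative weight, so that $\bar\kappa=1$ resets the generator to zero. All units start at zero, and $o$ is the output. There are $O(hd)$ weights.

We count the states possible at a time $t\ge1$ under arbitrary real inputs. The generator always stays in $\mathcal O$.

- If $\bar\kappa(t-1)=0$, then $\bar b(t-1)=0$, so every $v_g(t)$ equals $\kappa(t)$. The state is determined by the generator's state at time $t-1$ and the bits $\kappa(t-1),\kappa(t),o(t)$. This gives at most $8|\mathcal O|$ states.
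- If $\bar\kappa(t-1)=1$, then the generator and $\bar b$ are zero at time $t$, and $v_1(t)\ge\dots\ge v_h(t)$. This gives at most $8(h+1)$ states.

Now let $k\ge2d^2+d+5$. The input indexed by $(g,i,j)$ is zero except for
$$u(k-6-t_{ij})=u(k-4)=1,\qquad u(k-2)=2g,\qquad u(k-1)=g-\tfrac12 .$$
The first pulse resets the generator at time $k-3-t_{ij}$. After the second pulse we therefore have $\bar\kappa(k-2)=1$ and $\bar b_g(k-2)=\theta_{gij}$. At time $k-1$, the units $v_{g'}$ are on for $g'<g$ and off for $g'>g$, while $v_g=\theta_{gij}$. So $o(k)=\theta_{gij}$, and the inputs are shattered.

Finally take $d=\lfloor\gamma\sqrt N\rfloor$ and $h=\lfloor\gamma w/d\rfloor$, for a small absolute constant $\gamma>0$. For large $w$ we have $1\le h\le2\sqrt N$. The net then has at most $w$ weights and at most $N$ accessible states, the condition on $k$ follows from $k\ge N$, and $hd^2=\Omega(w\sqrt N)$. □

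## 5. Final remarks

Three questions remain.

(1) Our exact constants require exponentially long inputs. For polynomial $k\ge8n^2$, the VC dimension of $\mathcal K_n$ lies between $(\frac12-o(1))n^3$ and $(1+o(1))n^3$, and we do not know the correct constant. To reach one by our method would require a family of $2^{(1-o(1))n^2}$ threshold functions that can be decoded quickly with little extra memory.

(2) Theorem 5 gives only an order of magnitude, in a restricted range. What is the leading constant, and what happens when $N$ is much smaller than $w$?

(3) Theorem 4 adds a few units to the given architecture. Which architectures already have VC dimension asymptotic to $\sum_i d_i^2$ on long Boolean inputs?
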